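\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Zeq}{Z^{\mathrm{eq}}}
\newcommand{\Zp}{Z^{\mathrm{pair}}}

\title{\bf Subsampling in pairs: near-optimal error bounds for MCMC with costly evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one evaluation of $f$ costs as much as $r$ steps of a Markov chain, $\E_\pi f$ is usually estimated by evaluating $f$ at every $m$th step. We ask how the resulting error bounds compare with those of the best choice of evaluation times and weights. For reversible chains with non-negative spectrum, equal spacing is essentially optimal at every accuracy. For general reversible chains it is not: even the best $m$ can lose a factor of order $\sqrt r$ in the variance, and a factor arbitrarily close to $1+r$ in the exponent of the error probability. Our main result is that evaluating $f$ at two consecutive steps, once in about every $r$ steps, attains at least one third of the best long-run Chernoff exponent per unit cost. This holds simultaneously for all reversible chains, bounded functions and accuracies. It follows from a non-asymptotic comparison of moment generating functions, valid on general state spaces without any mixing assumption. As $r\to\infty$, no choice of times made without knowing the chain has a better constant. For non-reversible chains, no periodic pattern of bounded size has such a guarantee.
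\end{abstract}

\section{Introduction}
Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)=\E_\pi f$ from the values of $f$ along a Markov chain $X_1,X_2,\ldots$ with stationary distribution $\pi$. Sometimes $f$ is much more expensive than the chain. Evaluating it may mean solving a differential equation, or simulating the rest of a clinical trial. Suppose that a step costs $1$ and an evaluation costs $r\ge0$. The standard remedy is subsampling, or thinning, which uses the equally spaced average
\begin{equation}\label{eq:eq}
\Zeq_{k,m}:=\frac1k\sum_{i=1}^k f(X_{im}).
\end{equation}

\citet[Section 4.1]{GP} apply their concentration inequalities to \eqref{eq:eq}. They choose $m$ by the rule of \citet{Geyer91}, which minimises the product of cost and asymptotic variance. This recipe considers only equally spaced times, and it tunes a non-asymptotic confidence interval by an asymptotic criterion. It suggests the following question. If we knew the chain, the function and the required accuracy, and could choose any evaluation times and any weights, how much better could the error bound be?

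In this paper we show that the gain over \eqref{eq:eq} can be arbitrarily large, even for reversible chains. We also show that for reversible chains all but a constant factor of it is recovered by the \emph{paired average}
\begin{equation}\label{eq:pair}
\Zp_{k,m}:=\frac1{2k}\sum_{i=1}^k\big(f(X_{im-1})+f(X_{im})\big),\qquad m\ge3\text{ odd}.
\end{equation}
With $m\approx r$, the paired average is within a factor $3$ of the long-run optimum, both in variance and in the exponent of the Chernoff bound. The rule needs no estimate of the spectral gap or of the autocorrelations.

The rest of this section fixes notation and reviews earlier work. Section \ref{sec:comp} compares \eqref{eq:eq} and \eqref{eq:pair} with arbitrary weighted averages. Section \ref{sec:practice} turns the comparison into rules for choosing $m$. Section \ref{sec:examples} shows by examples that equal spacing can fail, that the constant $3$ is optimal, and that reversibility is needed. The longer proofs are in the Appendix.

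\subsection{Basic definitions}
Let $P$ be the Markov kernel of the chain, on a general state space $\Omega$. We view it as an operator on $L^2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and operator norm $\|\cdot\|$. The chain is \emph{reversible} if $P$ is self-adjoint. It is \emph{positive} if, in addition, the spectrum of $P$ lies in $[0,1]$. Random scan Gibbs samplers are positive. Hamiltonian Monte Carlo with full momentum refreshment is reversible, but need not be positive.

\begin{definition}
A \emph{design} $D$ consists of integer times $1\le t_1<\dots<t_j$ and real weights $w_1,\dots,w_j$ with sum $1$. Its estimator and its cost are
\[
Z_D:=\sum_{i=1}^jw_if(X_{t_i}),\qquad c(D):=t_j+rj.
\]
We write $\DD(n,m)$ for the set of designs with $j\le n$ and $t_j\le nm$.
\end{definition}

The averages \eqref{eq:eq} and \eqref{eq:pair} cost $k(m+r)$ and $k(m+2r)$. For the estimator $Z$ of a design, $\theta\in\mathbb R$ and $t>0$, let
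\[
\psi(Z,\theta):=\log\E e^{\theta(Z-\pi(f))},\qquad R(Z,t):=\sup_{\theta\ge0}\{\theta t-\psi(Z,\theta)\}.
\]
We call $R(Z,t)$ the \emph{Chernoff exponent}, since $\PP(Z-\pi(f)\ge t)\le e^{-R(Z,t)}$. Lower tails are handled by replacing $f$ with $-f$. The best long-run performance over all designs is described by
\begin{equation}\label{eq:star}
R^*(t):=\limsup_{c\to\infty}\frac1c\sup_{c(D)\le c}R(Z_D,t),\qquad
W^*:=\liminf_{c\to\infty}\,c\inf_{c(D)\le c}\Var(Z_D).
\end{equation}
The designs in \eqref{eq:star} may depend on $P$, $f$, $r$ and $t$.

\subsection{Previous results on subsampling}
\subsubsection{Results on the variance}
When evaluations are free, subsampling does not reduce the variance; see \citet{Geyer92} and \citet{MB}. \citet{Geyer91} introduced the cost ratio $r$. The closest work to ours is \citet{Owen}, who quantifies the gain from thinning and finds the best spacing for autocorrelations of the form $\lambda^i$. These works concern the variance of equally spaced averages.

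Optimal observation times for correlated data have been studied since \citet{SY}. Equal spacing is known to be optimal for estimating the mean of an Ornstein--Uhlenbeck process \citep{KS}. Through the spectral theorem, this explains why it is good for the variance of positive chains. The variance depends only on the spectral measure of $f$. Error probabilities do not, so the same reduction is unavailable for them.

Adjacent times have been combined before to neutralise negative eigenvalues, by \citet{Geyer92} for variance estimation and by \citet{HP} for mixing times. Methods that select points by looking at the states, such as that of \citet{Riabiz}, are outside the class considered here.

\subsubsection{Results on error probabilities}
Concentration inequalities for Markov chains are commonly proved by bounding the norm of an operator of the form $e^{\theta f/2}Pe^{\theta f/2}$; see \citet{Gillman}, \citet{Lezaud}, \citet{LP} and \citet{Paulin}. They bound the error of a given average in terms of the spectral gap. We are not aware of earlier results that compare the error bounds of all designs for the same chain and function.

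Our proofs use these operators and three further known ideas. The functions $\log(u/Pu)$ come from the large deviation theory of \citet{DV}. Averaging the logarithm of a positive solution over time is used by \citet{HSV} to bound principal eigenvalues of time-dependent parabolic equations. The interpolation of analytic families of operators is due to \citet{Stein}.

\section{Comparison bounds}\label{sec:comp}
\begin{assumption}
Unless stated otherwise, the chain is reversible and stationary, and $f:\Omega\to\mathbb R$ is bounded and measurable.
\end{assumption}
\noindent We do not assume a spectral gap. Other initial distributions are treated in Remark \ref{rem:burn}.

\subsection{Positive chains}
\begin{thm}[Comparison with equal spacing]\label{thm:pos}
Suppose that the chain is positive. Let $k,m,n\ge1$ be integers, and let $\alpha\ge1+n/k$. Then for every $D\in\DD(n,m)$ and $\theta\in\mathbb R$,
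\[
\psi(\Zeq_{k,m},\theta)\le\frac1\alpha\,\psi(Z_D,\alpha\theta).
\]
\end{thm}
\begin{remark}
It follows that $R(\Zeq_{k,m},t)/k\ge R(Z_D,t)/(n+k)$. Let $n\to\infty$. We see that, given $n$ evaluations and $nm$ steps, no design has a better long-run exponent than equal spacing with equal weights, at any accuracy $t$.
\end{remark}

\subsection{Reversible chains}
Theorem \ref{thm:pos} fails without positivity (see Section \ref{sec:eqfails}). Our main result is that it becomes true again when every evaluation is replaced by a pair.

\begin{thm}[Comparison with pairs]\label{thm:rev}
Let $k,n\ge1$ be integers, let $m\ge3$ be odd, and let $\alpha\ge1+n/k$. Then for every $D\in\DD(n,m)$ and $\theta\in\mathbb R$,
\begin{equation}\label{eq:main}
\psi(\Zp_{k,m},\theta)\le\frac1\alpha\,\psi(Z_D,\alpha\theta).
\end{equation}
\end{thm}
\begin{remark}
Optimising \eqref{eq:main} in $\theta$, and letting $\theta\to0$ in it, gives respectively
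\begin{equation}\label{eq:cons}
R(\Zp_{k,m},t)\ge R(Z_D,t)/\alpha,\qquad\Var(\Zp_{k,m})\le\alpha\Var(Z_D).
\end{equation}
The second bound extends to $f\in L^2(\pi)$ by approximation. Bernstein inequalities also transfer. If $\psi(Z_D,\theta)\le v\theta^2/(2-2b\theta)$ for $0\le\theta<1/b$, then
\[
\PP\big(\Zp_{k,m}-\pi(f)\ge t\big)\le\exp\left(-\frac{t^2}{2\alpha(v+bt)}\right).
\]
By conditioning, \eqref{eq:main} also holds when $D$ is drawn at random from $\DD(n,m)$, independently of the chain.
\end{remark}

\subsection{Exact error probabilities}
On finite state spaces, the comparison holds for the error probabilities themselves, up to a subexponential factor.

\begin{thm}[Comparison of tails]\label{thm:tail}
Let $\Omega$ be finite, let $P$ be irreducible and aperiodic, and let $0<t'<t$. There is a constant $C$, depending only on $P,f,t,t'$, with the following property. For all $k,n\ge1$, all odd $m\ge3$, and every $D\in\DD(n,m)$ with non-negative weights,
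\[
\PP\big(\Zp_{k,m}-\pi(f)\ge t\big)^{n/k}\le e^{C\sqrt n}\;\PP\big(Z_D-\pi(f)\ge t'\big).
\]
For positive chains, the same holds with $\Zeq_{k,m}$, for every $m\ge1$.
\end{thm}

\section{Choosing the spacing in practice}\label{sec:practice}
\subsection{A rule that depends only on the cost ratio}
\begin{thm}[Pairs are within a factor 3]\label{thm:three}
Let $m\ge3$ be an odd integer with $r\le m\le r+3$. Let $k\ge1$, and let $B:=k(m+2r)$ be the cost of $\Zp_{k,m}$. Then \eqref{eq:main} holds for every design $D$ with $\alpha=1+3c(D)/B$. Consequently, for every $t>0$,
\begin{equation}\label{eq:three}
\PP\big(\Zp_{k,m}-\pi(f)\ge t\big)\le e^{-BR^*(t)/3},\qquad\Var(\Zp_{k,m})\le\frac{3W^*}{B}.
\end{equation}
For positive chains the same holds for $\Zeq_{k,m}$ with $2$ in place of $3$, where $m\ge1$ is any integer in $[r,r+2]$ and $B:=k(m+r)$.
\end{thm}
\begin{proof}
A design with times $t_1<\dots<t_j$ belongs to $\DD(n,m)$ for $n:=\max(j,\lceil t_j/m\rceil)$. We have $m+2r\le3\min(m,1+r)$ and $t_j\ge j$. Hence
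\begin{align*}
j(m+2r)&\le3j(1+r)\le3c(D),\\
\lceil t_j/m\rceil(m+2r)&\le\Big(\frac{t_j-1}{m}+1\Big)(m+2r)\le3(t_j-1)+3(1+r)\le3c(D).
\end{align*}
So $n/k\le3c(D)/B$, and Theorem \ref{thm:rev} applies. To obtain \eqref{eq:three}, use \eqref{eq:cons} with $\alpha=1+3c/B$, optimise over the designs of cost at most $c$, and let $c\to\infty$. For positive chains, use $m+r\le2\min(m,1+r)$ and Theorem \ref{thm:pos}.
\end{proof}

\begin{remark}
The bounds \eqref{eq:three} hold for every $k$. Against a design of the same finite cost $B$, the theorem gives the factor $\alpha=4$. In the setting of Theorem \ref{thm:tail}, the same argument lets us replace $R^*(t)$ in \eqref{eq:three} by the exact optimal exponent
\[
\limsup_{c\to\infty}\frac1c\sup_{c(D)\le c}\big\{-\log\PP(Z_D-\pi(f)\ge t')\big\},
\]
where the supremum is over designs with non-negative weights.
\end{remark}

\begin{remark}[Burn-in]\label{rem:burn}
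Suppose that $X_1\sim q$, and that all evaluation times are postponed by $t_0$ steps. As in \citet{GP}, a coupling with the stationary chain shows that the tail bound in \eqref{eq:three} remains valid after adding $d_{\mathrm{TV}}(qP^{t_0},\pi)$ to its right-hand side.
\end{remark}

\subsection{Tuned spacing}
If $m$ may be tuned, the factor drops to about $2$.

\begin{proposition}\label{prop:tuned}
Let $\kappa:=2+1/(1+r)$. For every design $D$ there is an odd $m\ge3$ such that \eqref{eq:main} holds for all $k$ with $\alpha=1+\kappa\,c(D)/B$, where $B=k(m+2r)$. No smaller $\kappa$ has this property for all reversible chains.
\end{proposition}
\begin{proof}
Let $g:=t_j/j\ge1$, and let $m$ be the smallest odd integer with $m\ge\max(3,g)$. Then $D\in\DD(j,m)$ and $m\le g+2$. The first claim follows from Theorem \ref{thm:rev}, because
\[
\frac{j(m+2r)}{c(D)}\le\frac{g+2+2r}{g+r}\le\kappa .
\]
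For the second, take the symmetric chain on $\{-1,1\}$ with second eigenvalue $\lambda\in(-1,1)$, and $f(x)=x$. Let $k=1$, and let $D$ be the plain average over $N$ steps. Then $\Var(\Zp_{1,m})=(1+\lambda)/2$, $B\ge3+2r$, and $c(D)\Var(Z_D)\to(1+r)(1+\lambda)/(1-\lambda)$ as $N\to\infty$. By \eqref{eq:cons}, any valid constant is at least $\kappa(1-\lambda)/2$. Now let $\lambda\to-1$.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}
\subsection{The cost of equal spacing}\label{sec:eqfails}
A reversible chain can have a slowly varying component together with a strongly antithetic one. The first calls for long gaps, while the second cancels best between adjacent steps. No single spacing serves both.

Let $W^{\mathrm{eq}}$ be the limit of cost times variance for \eqref{eq:eq} as $k\to\infty$, minimised over the spacing. This is the value attained by Geyer's rule. Let $W^{\mathrm{pair}}$ be the corresponding limit for \eqref{eq:pair}, with $m$ as in Theorem \ref{thm:three}.

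\begin{proposition}[Loss in variance]\label{prop:var}
Let $r>0$. Over all reversible chains and $f\in L^2(\pi)$ with $0<W^{\mathrm{pair}}<\infty$,
\[
\frac{r^{3/2}}{3(1+r)}\le\sup\frac{W^{\mathrm{eq}}}{W^{\mathrm{pair}}}\le\sqrt{r+3}+3 .
\]
\end{proposition}
\noindent The lower bound already holds for linear functions under exact Hamiltonian Monte Carlo on a bivariate normal target. In the tails the loss can be much larger.

\begin{proposition}[Loss in the error exponent]\label{prop:tail}
Let $r\ge0$ and $\varepsilon>0$, and let $m\ge3$ be odd. There are a reversible chain on six states, an indicator function $f$, and $t,I>0$ with the following properties. For every spacing $\ell\ge1$,
\[
\limsup_{k\to\infty}\frac{-\log\PP(\Zeq_{k,\ell}-\pi(f)\ge t)}{k(\ell+r)}\le\frac{I}{1+r},
\]
whereas for every $k\ge1$,
\[
\frac{-\log\PP(\Zp_{k,m}-\pi(f)\ge t)}{k(m+2r)}\ge\frac{m-1-\varepsilon}{m+2r}\,I .
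\]
\end{proposition}
\noindent For large $r$ and $m\approx r$, the ratio of these two exponents is about $r/3$. It tends to $1+r$ as $m\to\infty$.

\subsection{Optimality of the constant 3}
No set of times chosen in advance improves on the factor in Theorem \ref{thm:three} for large $r$. This is so even for the variance, and even if the weights may depend on the chain.

\begin{proposition}\label{prop:three}
Let $\varepsilon>0$, and let $r$ be sufficiently large. There are three reversible chains on $\{-1,1\}$, with $f(x)=x$, that have the following property. For every set of times whose cost $c$ is sufficiently large, one of the three chains satisfies
\[
c\,\Var(Z_D)\ge(3-\varepsilon)W^*
\]
for every design $D$ with these times.
\end{proposition}

\subsection{Non-reversible chains}
A \emph{pattern} of period $q$ is a vector $(w_1,\dots,w_q)$ with sum $1$. Its \emph{size} is the number of non-zero entries. Repeating it $k$ times, dividing the weights by $k$, and omitting the times of weight zero gives a design. The averages \eqref{eq:eq} and \eqref{eq:pair} come from patterns of sizes $1$ and $2$.

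\begin{proposition}\label{prop:nonrev}
Let $r\ge0$, $h\ge1$ and $\varepsilon\in(0,1)$. There are a finite, irreducible, aperiodic, non-reversible chain and a function $f$ with $W^*>0$ such that every pattern of size at most $h$, of any period, satisfies
\[
\lim_{k\to\infty}c(D)\Var(Z_D)\ge(1+r-\varepsilon)W^*.
\]
\end{proposition}

\section*{Final remarks}
For reversible chains with a costly $f$, our results give a simple rule. Evaluate $f$ at two consecutive states once in about every $r$ steps, so that a third of the budget goes to running the chain. If the chain is known to be positive, single evaluations suffice and the budget is split in half.

The guarantees concern weighted averages whose times and weights do not depend on the trajectory. We have proved the comparison of exact error probabilities only for finite state spaces. It would be interesting to extend it to uniformly ergodic chains, and to find out how much can be gained by choosing the times adaptively.

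\section{Appendix}
\subsection{Proof of the comparison bounds}
The moment generating function of a design yields a decomposition of $f$ with one term for each gap. We show that the average of these terms is controlled along the paired design.

Throughout, $u$ and $u_i$ denote positive measurable functions with bounded logarithm, and functions act on $L^2(\pi)$ by multiplication. Let $|P|:=(P^2)^{1/2}$ and $|P|^0:=I$. Note that $|P|^g=P^g$ for even $g$. For a self-adjoint operator $T$, we call a bounded real function $V$ \emph{$T$-admissible} if
\[
\|e^{V/2}Te^{V/2}\|\le1 .
\]

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(a)] For every integer $g\ge0$, the function $\log(u/P^gu)$ is $P^g$-admissible.
\item[(b)] The $P$-admissible functions form a convex set containing $0$.
\item[(c)] The pairs $(g,V)$, where $g\ge0$ is real and $V$ is $|P|^g$-admissible, form a convex set containing $(0,0)$. This set is closed under increasing $g$.
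\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Schur's test. Let $V=\log(u/P^gu)$ and $\xi\in L^2(\pi)$. Integrate the inequality
\[
2|\xi(x)\xi(y)|\le|\xi(x)|^2\frac{u(y)}{u(x)}+|\xi(y)|^2\frac{u(x)}{u(y)}
\]
against the symmetric measure $\pi(\mathrm dx)P^g(x,\mathrm dy)$. This gives $|\langle\xi,P^g\xi\rangle|\le\pi(|\xi|^2e^{-V})$. Replace $\xi$ by $e^{V/2}\xi$, and use self-adjointness.

For (b) and (c), take bounded $V_0,V_1$ and $g_0,g_1\ge0$. For complex $z$, put $V_z:=(1-z)V_0+zV_1$ and $g_z:=(1-z)g_0+zg_1$. Let $A:=|P|+\varepsilon I$ with $\varepsilon>0$. The operator-valued functions
\[
z\mapsto e^{V_z/2}Pe^{V_z/2},\qquad z\mapsto e^{V_z/2}A^{g_z}e^{V_z/2}
\]
are entire. Multiplication by a function of modulus one is unitary, so the norm of the first depends only on $\mathrm{Re}\,z$. For the second, write $z=s+\mathrm iy$ and $A^{g_z}=A^{g_s/2}A^{\mathrm iy(g_1-g_0)}A^{g_s/2}$. The middle factor is unitary, so the norm at $z$ is at most $\|A^{g_s/2}e^{V_s/2}\|^2$, which is the norm at $s$.

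By the three lines theorem, each of the two functions $F$ therefore satisfies $\|F(s)\|\le\|F(0)\|^{1-s}\|F(1)\|^s$ for $s\in[0,1]$. As $\varepsilon\to0$, we have $A^g\to|P|^g$ in norm for every $g\ge0$. This proves both convexity statements. The remaining claims follow from $\|P\|\le1$ and from $0\le|P|^{g'}\le|P|^g$ for $g'\ge g$.
\end{proof}

The next lemma isolates the effect of the negative spectrum in a single step.

\begin{lemma}\label{lem:split}
For every integer $g\ge1$ we can write $\log(u/P^gu)=U+V$, where $U$ is $P$-admissible and $V$ is $|P|^{g-1}$-admissible.
\end{lemma}
\begin{proof}
If $g$ is odd, take $U=\log(u/Pu)$ and $V=\log(Pu/P^gu)$, and apply Lemma \ref{lem:adm}(a) to $u$ and to $Pu$. If $g$ is even, take
\[
U=\frac12\log\frac{u}{Pu}+\frac12\log\frac{Pu}{P^2u},\qquad
V=\frac12\log\frac{u}{P^gu}+\frac12\log\frac{P^2u}{P^gu}.
\]
Their sum is $\log(u/P^gu)$. Parts (a) and (b) show that $U$ is $P$-admissible. By (a), $V$ is the mean of a $|P|^g$-admissible and a $|P|^{g-2}$-admissible function, so (c) applies.
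\end{proof}

We write $\Zp_{k,m}(G)$ and $\Zeq_{k,m}(G)$ for the averages with a function $G$ in place of $f$.

\begin{lemma}\label{lem:key}
Let $1\le t_1<\dots<t_n\le nm$ be integers, let $g_i:=t_{i+1}-t_i$, and let
\begin{equation}\label{eq:G}
G:=\frac1n\sum_{i=1}^{n-1}\log\frac{u_{i+1}}{P^{g_i}u_{i+1}}
\end{equation}
for arbitrary $u_2,\dots,u_n$. If $m\ge3$ is odd, then $\E\exp(k\Zp_{k,m}(G))\le1$ for every $k\ge1$. If the chain is positive, then $\E\exp(k\Zeq_{k,m}(G))\le1$ for all $k,m\ge1$.
\end{lemma}
\begin{proof}
Split each term of \eqref{eq:G} by Lemma \ref{lem:split}, and regard $G$ as the mean of these $n-1$ terms and the zero function. We have
\[
\frac1n\sum_{i=1}^{n-1}(g_i-1)\le\frac{(nm-1)-(n-1)}n=m-1 .
\]
By Lemma \ref{lem:adm}(b) and (c), $G=U+V$, where $U$ is $P$-admissible and $V$ is $|P|^{m-1}$-admissible. Since $m-1$ is even,
\[
\|P^{(m-1)/2}e^{V/2}\|^2=\|e^{V/2}|P|^{m-1}e^{V/2}\|\le1 .
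\]
The operator $S:=P^{(m-1)/2}e^{G/2}Pe^{G/2}P^{(m-1)/2}$ thus factors into three contractions,
\[
S=\big(P^{(m-1)/2}e^{V/2}\big)\big(e^{U/2}Pe^{U/2}\big)\big(e^{V/2}P^{(m-1)/2}\big).
\]
The gaps of the paired design alternate between $1$ and $m-1$. The Markov property and stationarity give $\E\exp(k\Zp_{k,m}(G))=\langle1,S^k1\rangle\le1$.

For a positive chain, $|P|=P$. Since $\sum_ig_i\le nm$, parts (a) and (c) of Lemma \ref{lem:adm} show that $G$ is $P^m$-admissible. Then $S:=P^{m/2}e^GP^{m/2}$ has norm $\|P^{m/2}e^{G/2}\|^2\le1$. As $P^{m/2}1=1$, we get $\E\exp(k\Zeq_{k,m}(G))=\langle1,S^k1\rangle\le1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pos} and \ref{thm:rev}]
Write $Z$ for $\Zeq_{k,m}$ or $\Zp_{k,m}$, as appropriate. We may assume that $\pi(f)=0$. By Jensen's inequality, $\psi(Z_D,\alpha\theta)/\alpha$ is non-decreasing in $\alpha$, so we may take $\alpha=1+n/k$. After adding times with weight zero, we may also assume that $D$ has exactly $n$ times in $\{1,\dots,nm\}$. Define
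\[
u_n:=e^{\alpha\theta w_nf},\qquad u_i:=e^{\alpha\theta w_if}\,P^{g_i}u_{i+1}\quad(1\le i<n).
\]
By the Markov property, $M:=\pi(u_1)=\E e^{\alpha\theta Z_D}$. Take logarithms in these $n$ equations and add them. Since $\sum_iw_i=1$, we obtain the pointwise identity
\[
\alpha\theta f=\log M+H+nG,
\]
where $H:=\log(u_1/M)$ and $G$ is given by \eqref{eq:G}. Therefore
\[
\theta Z(f)=\frac{\log M}\alpha+\frac1\alpha\,Z(H)+\frac{n}{k\alpha}\,kZ(G).
\]
Jensen's inequality and stationarity give $\E e^{Z(H)}\le\pi(e^H)=1$, and Lemma \ref{lem:key} gives $\E e^{kZ(G)}\le1$. As $1/\alpha+n/(k\alpha)=1$, H\"older's inequality yields $\E e^{\theta Z(f)}\le M^{1/\alpha}$.
\end{proof}

\subsection{Proof of the comparison of tails}
We use the following standard identity; see \citet[Section 3.1]{DZ}. Let $K$ be a finite irreducible stochastic matrix and $\nu$ a probability vector. Then
\begin{equation}\label{eq:DV}
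\sup_{u>0}\nu\Big(\log\frac u{Ku}\Big)=\min_\Gamma\sum_{x,y}\Gamma(x,y)\log\frac{\Gamma(x,y)}{\nu(x)K(x,y)},
\end{equation}
where $\Gamma$ ranges over the distributions on $\Omega^2$ with both marginals equal to $\nu$. Both sides may be infinite. We denote this quantity by $I_g(\nu)$ when $K=P^g$.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
As before, write $Z$ for the paired or equally spaced average, and assume that $\pi(f)=0$ and that $D$ has exactly $n$ times. We may assume that $p:=\PP(Z(f)\ge t)>0$. Define a probability vector $\nu$ by $\nu(\xi):=\E[Z(\xi)\mid Z(f)\ge t]$ for functions $\xi$ on $\Omega$. Then $\nu(f)\ge t$. For every $G$ of the form \eqref{eq:G}, Jensen's inequality and Lemma \ref{lem:key} give $e^{k\nu(G)}\le1/p$. Taking the supremum over $u_2,\dots,u_n$, we get
\begin{equation}\label{eq:sumI}
\sum_{i=1}^{n-1}I_{g_i}(\nu)\le\frac nk\log\frac1p .
\end{equation}

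Let $\Gamma_i$ attain the minimum in \eqref{eq:DV} for $K=P^{g_i}$. Put $\eta:=(t-t')/(2t)$, $\nu':=(1-\eta)\nu+\eta\pi$, and
\[
Q_i(x,y):=\frac{(1-\eta)\Gamma_i(x,y)+\eta\,\pi(x)P^{g_i}(x,y)}{\nu'(x)} .
\]
Each $Q_i$ is a stochastic matrix that preserves $\nu'$ and vanishes wherever $P^{g_i}$ does. It satisfies $Q_i\ge\eta\pi_{\min}P^{g_i}$ entrywise, where $\pi_{\min}:=\min_x\pi(x)$.

Let $\QQ$ be the law under which $(X_{t_1},\dots,X_{t_n})$ is a Markov chain with initial distribution $\nu'$ and transitions $Q_1,\dots,Q_{n-1}$. Under $\QQ$, the mean of $Z_D$ is $\nu'(f)\ge(t+t')/2$. Since the weights are non-negative, $Z_D\le\max f$. Hence
\begin{equation}\label{eq:q}
\QQ(Z_D\ge t')\ge b:=\frac{t-t'}{2\max f}>0 .
\end{equation}
The log-likelihood ratio of $\QQ$ with respect to the original law of this vector is
\[
L=\log\frac{\nu'(X_{t_1})}{\pi(X_{t_1})}+\sum_{i=1}^{n-1}\log\frac{Q_i(X_{t_i},X_{t_{i+1}})}{P^{g_i}(X_{t_i},X_{t_{i+1}})}.
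\]
By the joint convexity of relative entropy, the $i$th term of the sum has $\QQ$-mean at most $(1-\eta)I_{g_i}(\nu)$. With \eqref{eq:sumI}, this gives $\E_\QQ L\le\log(1/\pi_{\min})+(n/k)\log(1/p)$.

We next bound the variance of $L$. Since $P^g(x,y)\to\pi(y)$, the non-zero entries of $P^g$ are bounded below uniformly in $g$. So the terms of $L$ are $\QQ$-almost surely bounded by a constant depending only on $P$ and $\eta$. Choose $\ell$ such that $P^g(x,y)\ge\pi(y)/2$ for all $g\ge\ell$ and all $x,y$. Every product of $\ell$ consecutive matrices $Q_i$ then has $(x,y)$ entry at least $(\eta\pi_{\min})^\ell\pi(y)/2$. By this Doeblin condition, the covariances between the terms of $L$ decay geometrically. Thus $\Var_\QQ(L)\le C_1n$, with $C_1$ depending only on $P$ and $\eta$.

By Chebyshev's inequality and \eqref{eq:q}, the event
\[
\{Z_D\ge t'\}\cap\big\{L\le\E_\QQ L+\sqrt{2C_1n/b}\big\}
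\]
has $\QQ$-probability at least $b/2$. Changing the measure on this event gives
\[
\PP(Z_D\ge t')\ge\frac{b\,\pi_{\min}}2\,e^{-\sqrt{2C_1n/b}}\,p^{n/k}.\qedhere
\]
\end{proof}

\subsection{Details for the examples}
For $|\lambda|<1$ and $g\ge1$, let $\varphi_\lambda(g):=(1-\lambda^g)/(1+\lambda^g)$. Note that $\varphi_\lambda(g)=\tanh(ag/2)$ when $\lambda=e^{-a}$.

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $\mu$ be the spectral measure of $f-\pi(f)$, so that the autocovariance at lag $i$ is $\int\lambda^i\,\mu(\mathrm d\lambda)$. Summing geometric series gives
\begin{align*}
\lim_{k\to\infty}k\Var(\Zeq_{k,\ell})&=\int\frac{\mu(\mathrm d\lambda)}{\varphi_\lambda(\ell)},\\
\lim_{k\to\infty}k\Var(\Zp_{k,m})&=\int\frac{(1+\lambda)(1+\lambda^{m-1})}{2(1-\lambda^m)}\,\mu(\mathrm d\lambda)=\int\frac{\mu(\mathrm d\lambda)}{\varphi_\lambda(1)+\varphi_\lambda(m-1)},
\end{align*}
where the integrands are extended to $\lambda=\pm1$ by their limits.

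Let $\ell$ be the smallest odd integer with $\ell\ge\sqrt m$. Then $\ell\le\min(m,\sqrt m+2)$. For $\lambda\ge0$, the function $\varphi_\lambda(g)$ is non-decreasing and $\varphi_\lambda(g)/g$ is non-increasing. Hence $\varphi_\lambda(1)\le\varphi_\lambda(\ell)$ and $\varphi_\lambda(m-1)\le\ell\varphi_\lambda(\ell)$. For $\lambda=-e^{-a}$, we have $\varphi_\lambda(m-1)\le1\le\varphi_\lambda(\ell)$ and
\[
\varphi_\lambda(1)=\coth(a/2)\le\ell\coth(a\ell/2)=\ell\varphi_\lambda(\ell).
\]
In both cases $\varphi_\lambda(1)+\varphi_\lambda(m-1)\le(\ell+1)\varphi_\lambda(\ell)$. Since $\ell+r\le m+2r$, the upper bound follows.

For the lower bound, let $\mu$ have mass $ra/2$ at $e^{-a}$ and mass $2/a$ at $-e^{-a}$. This is realised by a linear function of two independent Gaussian autoregressions with coefficients $\pm e^{-a}$. Exact Hamiltonian Monte Carlo with integration time $T$, on a normal target with independent coordinates of standard deviations $s_1,s_2$, is such a chain, with coefficients $\cos(T/s_1)$ and $\cos(T/s_2)$. For every $\ell$,
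\[
\int\frac{\mu(\mathrm d\lambda)}{\varphi_\lambda(\ell)}\ge\frac{ra}2\coth\frac{a\ell}2+\frac2a\tanh\frac{a\ell}2\ge2\sqrt r ,
\]
so $W^{\mathrm{eq}}\ge2r^{3/2}$. As $a\to0$, we have $W^{\mathrm{pair}}\to(m+2r)(r/m+1)\le6(1+r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Let $0<\delta\le1/4$, $p:=\delta^{m-1}$ and $I:=\log(1/\delta)$. Let $X=(Y,Y')$ have independent stationary components. The chain $Y$ on $\{0,1,2\}$ always jumps to one of the other two states, chosen uniformly. The chain $Y'$ on $\{0,1\}$ keeps its value with probability $\delta$, and is otherwise redrawn from the Bernoulli$(p)$ distribution. Let $f$ be the indicator of $\{Y=0\text{ or }Y'=1\}$, and let $t:=1-\pi(f)$. The error event is then that all evaluations equal $1$.

For spacing $\ell\ge2$, the $\ell$-step return probability of $Y$ is $\frac13+\frac23(-\frac12)^\ell\ge\frac14$. So the error probability is at least $4^{-k}\ge\delta^k$. For $\ell=1$, it is at least $p\delta^{k-1}$, because $Y'$ may stay at $1$. This proves the first bound.

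The chain $Y$ is never at $0$ twice in a row. For the paired design, an error therefore requires $Y'=1$ at one of the two times of every pair. There are $2^k$ ways to choose these times, and successive chosen times are at least $m-1$ apart. Over such a gap, $Y'$ goes from $1$ to $1$ with probability at most $\delta^{m-1}+p=2p$. The error probability is thus at most $(4p)^k$. The second bound follows once $\varepsilon I\ge\log4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Consider the symmetric chain on $\{-1,1\}$ with second eigenvalue $\lambda$, and write $W^*_\lambda$ for its value of $W^*$. Fix times with gaps $g_i$. The variables $X_{t_1}$ and $X_{t_{i+1}}-\lambda^{g_i}X_{t_i}$ are uncorrelated, with variances $1$ and $1-\lambda^{2g_i}$. By generalised least squares, the smallest variance $v_\lambda$ over all weights satisfies
\begin{equation}\label{eq:gls}
1/v_\lambda=1+\sum_i\varphi_\lambda(g_i).
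\end{equation}
In particular, $W_\lambda^*\le(r+\ell)/\varphi_\lambda(\ell)$ for every $\ell\ge1$. Fix $\eta\in(0,1)$, and choose three eigenvalues as follows.
\begin{enumerate}
\item Let $\lambda_1=e^{-a}$ and $\ell=\lceil r/\eta\rceil$. We have $\varphi_{\lambda_1}(g)\le ag/2$. So if $a$ is small enough, then $W^*_{\lambda_1}\varphi_{\lambda_1}(g)\le(1+2\eta)g$ for all $g$.
\item Let $\lambda_2=\exp(-r^{-1/2})$ and $\ell=\lceil r^{3/4}\rceil$. As $r\to\infty$, uniformly in $g$, we have $W^*_{\lambda_2}\varphi_{\lambda_2}(g)\le(1+o(1))\,r\min(1,g/\sqrt r)$.
\item Let $\lambda_3=-(1-\eta)$ and $\ell=1$. Then $\varphi_{\lambda_3}(g)\le\varphi_{\lambda_3}(1)$, $\varphi_{\lambda_3}(1)>1/\eta$, and $\varphi_{\lambda_3}(g)\to1$ as $g\to\infty$. So $W^*_{\lambda_3}\varphi_{\lambda_3}(g)$ is at most $1+r$ for all $g$, and at most $\eta(1+r)$ for all $g\ge g_0(\eta)$.
\end{enumerate}
Consider $g<g_0(\eta)$ and $g\ge g_0(\eta)$ separately. For large $r$, the three quantities add up to at most $(1+2\eta)(r+g)$ in both cases. Since $\sum_i(r+g_i)\le c$, equation \eqref{eq:gls} gives
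\[
\sum_{j=1}^3\frac{W^*_{\lambda_j}}{v_{\lambda_j}}\le\sum_{j=1}^3W^*_{\lambda_j}+(1+2\eta)c\le(1+3\eta)c
\]
for large $c$. One of the three chains thus has $c\,v_{\lambda_j}\ge3W^*_{\lambda_j}/(1+3\eta)$. It remains to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonrev}]
Let $s\ge3$, $q_0:=\lceil h(1+r)s\rceil$, $M:=q_0!$ and $\beta\in(0,1)$. Let $X=(Y,Y',Y'')$ have three independent stationary components:
\begin{enumerate}
\item $Y$ is a sequence of independent uniform signs.
\item $Y'$ is the symmetric chain on $\{-1,1\}$ with second eigenvalue $(s-1)/(s+1)$.
\item $Y''$ lives on $\mathbb Z/M\mathbb Z$. It moves by $+1$ with probability $\beta$, and is otherwise redrawn uniformly.
\end{enumerate}
Let $f:=Y+Y'+(M\mathbf 1_{\{Y''=0\}}-1)/\sqrt{M-1}$, which has mean $0$ and variance $3$. Because of $Y$, a design with $j$ times has variance at least $1/j$, so $W^*>0$.

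Let $\rho_i$ be the autocovariances of $f$, and put $S(z):=\sum_{i\in\mathbb Z}\rho_iz^i$ for $|z|=1$. This is the sum of three non-negative contributions. The first equals $1$, the second equals $s$ at $z=1$, and the third is
\[
\frac1{M-1}\sum_{\zeta^M=1,\ \zeta\ne1}\frac{1-\beta^2}{|1-\beta\zeta z|^2}.
\]
As $\beta\to1$, the third tends to $0$ at $z=1$, and to infinity at the other $M$th roots of unity. Fix $\beta$ such that $S(1)\le s+2$, and $S\ge h(1+r)s$ at those other roots.

Take a pattern of period $q$ and size $j\le h$, and put $\hat w(z):=\sum_iw_iz^i$. The limit of cost times variance is
\[
W=\Big(1+\frac{rj}q\Big)\sum_{z^q=1}|\hat w(z)|^2S(z).
\]
Here $\hat w(1)=1$, and $\sum_{z^q=1}|\hat w(z)|^2=q\sum_iw_i^2\ge q/j$. We claim that $W\ge(1+r)s$. If $j=q$, this follows from the term $z=1$. If $j<q\le q_0$, then $q$ divides $M$, and it follows from the terms $z\ne1$, whose coefficients $|\hat w(z)|^2$ add up to at least $1/h$. If $q>q_0$, it follows from $S\ge1$ and $q/j\ge(1+r)s$.

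On the other hand, average $f$ over a uniformly random subset of $\{1,\dots,N\}$ of size $j=\lceil N/\sqrt s\rceil$. By conditioning on the trajectory, we see that the variance exceeds that of the plain average by at most $3/j$. Some fixed subset does at least as well. Letting $N\to\infty$ gives
\[
W^*\le(1+r/\sqrt s)(s+2+3\sqrt s).
\]
The right-hand side is $(1+o(1))s$ as $s\to\infty$, which completes the proof.
\end{proof}

\end{document}
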